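\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Stable Matching in Large Markets with Siblings\\ and Similar Priorities: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A daycare market in which siblings apply jointly may have no stable matching. Sun, Yokoyama and Yokoo showed that one exists with probability tending to $1$ in a random market with $n$ children, $\Omega(n)$ daycares and short random preference lists. In their market, priorities are Mallows perturbations, with dispersion $\phi=O(\log n/n)$, of a reference ordering that rarely separates siblings.

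We give a self-contained proof of this theorem by one first-moment calculation. A daycare's departure from the reference ordering matters only if both children concerned apply to that daycare. The expected number of such departures in the whole market is $O(\phi)$. If there are none and no siblings are separated, then letting the families choose in the reference order gives a stable matching. The proof works for every $\phi=o(1)$ and for families of any size. A separate argument extends the conclusion to every fixed $\phi<1$ when family sizes are bounded.
\end{abstract}

\section{Introduction}

Stable matchings always exist when applicants act individually \citep{GS62}, but they can fail to exist once two applicants submit joint preferences \citep{Roth84}. Daycare assignment in Japan is a prominent case. Siblings apply together there, and they make up as much as a fifth of the applicants. Even so, stable matchings are found in municipal data \citep{SYY25}.

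\citet{SYY25} explain this by the similarity of daycare priorities. Their random market has $n$ children and $\Omega(n)$ daycares of comparable popularity, and each child lists a bounded number of daycares. Each daycare draws its priorities from a Mallows distribution with dispersion $\phi$ around a reference ordering. That ordering separates the children of a given family with probability at most $n^{-1-\varepsilon}$, for a constant $\varepsilon>0$. Their main theorem states that, if $\phi=O(\log n/n)$, a stable matching exists with probability tending to $1$.

Their proof designs the Extended Sorted Deferred Acceptance (ESDA) algorithm, which places the children without siblings first and inserts the other families afterwards. Insertions cause evictions and restarts. The proof must therefore establish that the output is stable, classify the ways in which a run can fail, and bound each of them by a sum over rejection chains.

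We let all families choose in the reference order, so that nobody is evicted. The daycares do not agree with that order: at $\phi=\log n/n$, each of them reverses about $\log n$ pairs of children on average. However, both children of a given pair apply to a given daycare with probability only $O(1/n^2)$. With high probability, then, no daycare reverses two of its \emph{own applicants}, and this is all that stability needs.

Our contributions are the following.

First, we prove the theorem of \citet{SYY25} in their model and for their stability concept (Theorem~\ref{thm:main}). The proof consists of Lemma~\ref{lem:sd} and Section~\ref{sec:proof}, and it relies on no external result.

Second, the same proof needs only $\phi=o(1)$ and no bound on family sizes. For $\phi=O(\log n/n)$ it bounds the failure probability by $n^{-\varepsilon}+O(\log n/n)$, compared with the original $O(n^{-\varepsilon}+(\log n)^2/n)$.

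Third, in Section~\ref{sec:further}, which the main proof does not use, we show that ESDA succeeds on the same event. We also extend existence to all $\phi$ with $(1-\phi)n/\log n\to\infty$, for families of bounded size (Theorem~\ref{thm:wide}).

\section{Related Work}

\citet{KPR13} proved that large random markets with few couples are likely to have a stable matching. \citet{ABH14} allowed almost linearly many couples, and showed that existence can fail with constant probability when their number is linear. \citet{SYY25} allow a linear number of siblings by correlating the priorities. We know of no proof of their theorem other than their own, and our comparisons refer to its arXiv version of January 2025.

The stability of serial dictatorship under a common ranking, or master list, is well known; see \citet{IMS08} on master lists, and \citet[Theorem~2]{CFMM15} for applicants who need two kinds of capacity. With couples, a master list of individuals does not guarantee existence \citep{BIS11}. \citet[Theorem~2]{KR25} show, in a related model, that it does when the members of each couple are ranked consecutively. \citet{ACSY26} use serial selection along a master list of families in a worst-case study of daycare matching. Our Lemma~\ref{lem:sd} is the standard argument for serial dictatorship, with agreement required only among the applicants of each daycare.

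Lemma~\ref{lem:mallows} is a classical property of the model of \citet{Mal57}; see \citet{FV86} and \citet{BP15}. What we add to these two ingredients is the observation that the random market meets the hypothesis of Lemma~\ref{lem:sd} with high probability. Our extension also uses the known fact that a Mallows ordering moves no item far \citep{BM09,BP15}, which \citet{Wang26} applies to matching markets without siblings. Acyclicity conditions like the one used in the extension are also familiar \citep{RT13}.

\section{Preliminaries}

We recall the definitions of \citet{SYY25}, in slightly lighter notation.

\subsection{Model}

A set $C$ of children is partitioned into sets $C_f$, one for each family $f\in F$. Each daycare $d\in D$ has a quota $Q_d$ and a strict priority ordering $\succ_d$ of $C$. As in the random market of \citet{SYY25}, every child is acceptable to every daycare. An additional dummy daycare $d_0$, which stands for being unmatched, has unlimited capacity.

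A \emph{tuple} for $f$ sends each child in $C_f$ to an element of $D\cup\{d_0\}$. We write $C(t,d)$ for the set of children that tuple $t$ sends to $d$. Each family has a strictly ordered list $\succ_f$ of tuples that ends with $(d_0,\dots,d_0)$, and it considers unlisted tuples worse than listed ones. A child \emph{applies} to $d\in D$ if some tuple on its family's list sends it to $d$.

A \emph{matching} $\mu$ gives each family $f$ a tuple $\mu(f)$. The set of children it sends to $d$ is denoted by $\mu(d)$.

\subsection{Fundamental Properties}

A matching is \emph{feasible} if $|\mu(d)|\le Q_d$ for all $d\in D$, and \emph{individually rational} if every family receives a tuple on its list. For $X\subseteq C$, the \emph{choice} $\Ch_d(X)$ consists of the $Q_d$ highest members of $X$ under $\succ_d$, or of all of $X$ if $|X|\le Q_d$.

\begin{definition}[Stability]\label{def:stable}
A family $f$ and a tuple $t\succ_f\mu(f)$ \emph{block} $\mu$ if
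\[
C(t,d)\subseteq \Ch_d\bigl((\mu(d)\setminus C_f)\cup C(t,d)\bigr)\qquad\text{for every } d\in D.
\]
A matching is \emph{stable} if it is feasible, individually rational and not blocked.
\end{definition}

This is the stronger of the two concepts considered by \citet{SYY25}, in which a blocking family may pass seats between its children.

\section{Serial Dictatorship (SD)}

\subsection{Description of SD}

Fix an order $\pi$ of all the families. In this order, each family takes the best tuple on its list that fits into the seats still vacant, and keeps it. The tuple $(d_0,\dots,d_0)$ always fits, so the result is a feasible and individually rational matching.

\subsection{Conflicts and Stability}

\begin{definition}[Conflict]
A \emph{conflict} for $\pi$ is a triple $(d,c,c')$ such that $c$ and $c'$ both apply to $d\in D$, the family of $c$ comes strictly before the family of $c'$ in $\pi$, and $c'\succ_d c$.
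\end{definition}

\begin{example}
Let $f$, with children $(c_1,c_2)$, precede $g$, with child $c_3$. Family $f$ lists $(d_1,d_2)$, and the priorities are $\succ_{d_1}:c_1,c_2,c_3$ and $\succ_{d_2}:c_3,c_2,c_1$. If $g$ lists only $d_1$, there is no conflict, although the two daycares have opposite priorities. If $g$ also lists $d_2$, then $(d_2,c_2,c_3)$ is a conflict.
\end{example}

\begin{lemma}\label{lem:sd}
If $\pi$ has no conflict, then the matching $\mu$ returned by SD is stable.
\end{lemma}

\begin{proof}
Let $t\succ_f\mu(f)$. Then $t$ did not fit at the turn of $f$. So some $d\in D$ has $|X|+|Y|>Q_d$, where $X=C(t,d)$ and $Y\subseteq\mu(d)\setminus C_f$ is the set of children seated at $d$ by earlier families. Since $|Y|\le Q_d$, the set $X$ is nonempty. Let $x$ be its lowest member under $\succ_d$. As there is no conflict, all of $Y$ ranks above $x$. Thus at least $|X|+|Y|-1\ge Q_d$ members of $(\mu(d)\setminus C_f)\cup X$ rank above $x$. Hence $d$ does not choose $x$, and $f$ and $t$ do not block $\mu$.
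\end{proof}

\section{Random Daycare Market}\label{sec:market}

We now describe the random market of \citet{SYY25}. It has $n=|C|$ children and $m=|D|=\Omega(n)$ daycares, and it depends on constants $L\ge1$, $\sigma\ge1$ and $\varepsilon>0$. The quotas and the partition into families are arbitrary. The original model also fixes the proportion of children with siblings and bounds family sizes by a constant $K$. Our main theorem needs neither restriction.

\subsection{Preferences of Families}

Let $(p_d)_{d\in D}$ be a probability distribution that is \emph{uniformly bounded}, meaning that $p_d/p_{d'}\le\sigma$ for all $d,d'$. Independently for each child $c$, daycares are drawn from this distribution, with repeats discarded, until they form a set $A_c$ of size $L$.\footnote{If $d_0$ may also be drawn, delete it from $A_c$ afterwards. All bounds below remain valid.}

Each family then lists a random selection of the tuples that combine its children's choices. We use only one property of this step: a child $c$ can apply to $d$ only if $d\in A_c$.

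\subsection{Priorities of Daycares}

Priorities are generated independently of preferences, starting from a reference ordering $\succ_0$ of $C$. Each family with siblings is \emph{split} into individual children with probability $n^{-1-\varepsilon}$, and otherwise remains one block. The blocks and the individual children are then arranged uniformly at random.

An \emph{inversion} of an ordering $\succ$ of $C$ is a pair $(c,c')$ with $c\succ_0c'$ and $c'\succ c$. Let $\inv(\succ)$ be the number of inversions.

\begin{definition}[Mallows Model]
The \emph{Mallows distribution} with reference $\succ_0$ and dispersion $\phi$ gives each ordering $\succ$ of $C$ a probability proportional to $\phi^{\inv(\succ)}$.
\end{definition}

Given $\succ_0$, the orderings $\succ_d$ are independent draws from this distribution.

\subsection{Main Theorem}

The last sentence of the following statement is the main theorem of \citet{SYY25}.

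\begin{theorem}\label{thm:main}
In the random market with $0<\phi<1$ and $m\ge2L$,
\[
\Pr[\text{no stable matching exists}]\;\le\; n^{-\varepsilon}+4\sigma^2L^2\cdot\frac nm\cdot\frac{\phi}{1-\phi}.
\]
Since $m=\Omega(n)$, this bound tends to $0$ whenever $\phi=o(1)$. In particular, if $\phi=O(\log n/n)$, then a stable matching exists with probability tending to $1$ as $n\to\infty$.
\end{theorem}

We will count conflicts, for which we need one fact about the Mallows distribution.

\begin{lemma}\label{lem:mallows}
For any fixed $\succ_0$, a Mallows ordering $\succ$ with dispersion $\phi\in(0,1)$ satisfies $\E[\inv(\succ)]\le n\phi/(1-\phi)$.
\end{lemma}

\section{Formal Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:mallows}}

\begin{proof}
Name the children $1\succ_0\dots\succ_0 n$ and let $V_j=|\{i<j: j\succ i\}|$, so that $\inv(\succ)=\sum_jV_j$. If $\succ$ is built by inserting $1,\dots,n$ in turn, then $V_j$ specifies where $j$ is inserted. Orderings therefore correspond bijectively to integer vectors with $0\le V_j<j$, and such a vector has weight $\prod_j\phi^{V_j}$. Hence, for $1\le v<j$,
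\begin{equation}\label{eq:tail}
\Pr[V_j\ge v]=\frac{\phi^v+\dots+\phi^{j-1}}{1+\dots+\phi^{j-1}}\le\phi^v .
\end{equation}
Summing over $v$ and $j$ proves the lemma.
\end{proof}

\subsection{Counting Conflicts}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whenever a new element is added to $A_c$, at least $m/2$ daycares are still unused, and their probabilities differ by a factor of at most $\sigma$. So the new element is a given daycare $d$ with conditional probability at most $2\sigma/m$. It follows that
\[
\Pr[d\in A_c]\le q:=2\sigma L/m .
\]

The probability that some family is split is at most $n\cdot n^{-1-\varepsilon}=n^{-\varepsilon}$. Condition on any $\succ_0$ in which every family is a block, and let $\pi$ be the order of the blocks.

A conflict $(d,c,c')$ for $\pi$ requires that $(c,c')$ is an inversion of $\succ_d$, that $d\in A_c$, and that $d\in A_{c'}$. These three events are independent. By the union bound and Lemma~\ref{lem:mallows},
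\[
\Pr[\pi\text{ has a conflict}]\;\le\;\sum_{d\in D}q^2\,\E[\inv(\succ_d)]\;\le\; mq^2\,\frac{n\phi}{1-\phi}\;=\;4\sigma^2L^2\cdot\frac nm\cdot\frac{\phi}{1-\phi}.
\]
If $\pi$ has no conflict, then Lemma~\ref{lem:sd} gives a stable matching.
\end{proof}

\section{Further Consequences}\label{sec:further}

The proof of the main theorem is complete. This section gives two other uses of an order without conflicts.

\subsection{Successful Termination of ESDA}

The original proof proceeds through the success of ESDA, and that conclusion can be recovered too. ESDA runs deferred acceptance on the one-child families and then inserts the other families one at a time. An inserted family $f$ takes its best tuple that the choice functions accept, and evicted one-child families continue down their lists. If a family $g$ with siblings suffers an eviction, ESDA moves $f$ directly before $g$ in the insertion order and restarts. It fails if $g=f$, if an insertion order recurs, or if $f$ can obtain a better tuple once the evictions have stopped.

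Suppose that $\pi$ has no conflict. Then a family can evict only children of families that follow it in $\pi$, so inserting $f$ disturbs only families that follow $f$. Hence $g\ne f$. Each restart also makes the insertion order lexicographically smaller with respect to $\pi$, so no order recurs. Finally, whether a tuple of $f$ is accepted depends only on the seats held by families before $f$ in $\pi$, and these have not moved. Thus ESDA succeeds, and the bound in Theorem~\ref{thm:main} also bounds its failure probability.

\subsection{Larger Dispersion}

In the simulations of \citet{SYY25}, stable matchings almost always exist even at $\phi=0.9$. Lemma~\ref{lem:sd} covers such values of $\phi$ if we choose $\pi$ after seeing the market.

\begin{theorem}\label{thm:wide}
In the random market with family sizes at most a constant $K$, uniformly in $0<\phi<1$,
\[
\Pr[\text{no stable matching exists}]\le n^{-\varepsilon}+O\!\left(\frac{\log n}{(1-\phi)\,n}\right).
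\]
\end{theorem}

\begin{proof}
We may assume $m\ge 2L$. As before, condition on $\succ_0$ with every family a block, and number both the children and the families along $\succ_0$. For families $f\ne g$, draw an arc $f\to g$ with label $d$ if some $a\in C_f$ and $b\in C_g$ satisfy $d\in A_a\cap A_b$ and $a\succ_d b$. We call $a,b$ \emph{witnesses} of the arc. If this digraph is acyclic, a topological order has no conflict. By Lemma~\ref{lem:sd}, it suffices to bound the probability of a cycle by $O(w/n)$, where $w=\lceil 2\log n/(1-\phi)\rceil$.

\textbf{Arcs do not go far back.} By \eqref{eq:tail}, a given daycare ranks a given child above $w$ or more earlier children with probability at most $\phi^w\le n^{-2}$. Reversing both orderings gives the same bound for ranking it below $w$ or more later children. Except with probability $2L/n$, neither happens for any of the at most $nL$ pairs $(c,d)$ with $d\in A_c$. Now let $i<j$, $d\in A_i\cap A_j$ and $j\succ_d i$. Daycare $d$ ranks every child numbered between $i$ and $j$ below $j$ or above $i$, so $j-i\le2w$. Hence every arc $f\to g$ has $g\ge f-2w$, and we count only cycles made of such arcs.

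\textbf{Repeated labels.} Suppose that two arcs $f\to g$ and $f'\to g'$ of a shortest cycle have the same label $d$. Let their witnesses be $a,b$ and $a',b'$, where without loss of generality $a\succ_d a'\succ_d b'$. If the cycle has length at least $3$, it has no chord. The arc $f\to f'$ then forces $f'=g$, and $f\to g'$ is a chord, a contradiction. So the cycle has length $2$. Its witnesses include at least three distinct children, each with $d$ in its set, from two families at distance at most $2w$. The probability that such a configuration exists is at most $2wn\cdot(2K)^3\cdot mq^3=O(w/n)$.

\textbf{Distinct labels.} Along a cycle $f_1,\dots,f_k,f_{k+1}=f_1$, the $k$ integers $f_{i+1}-f_i+2w$ are nonnegative and sum to $2wk$. The number of possible sequences of families is therefore at most
\[
n\binom{2wk+k-1}{k-1}\le n\bigl(e(4w+1)\bigr)^{k-1}\le n(14w)^{k-1}.
\]
There are at most $m^k$ choices of distinct labels, and each requires every $f_i$ to draw two specified distinct daycares. The sets of a family have at most $KL$ entries in all, each equal to a given daycare with conditional probability at most $2\sigma/m$. So the requirement on $f_i$ holds with probability at most $(Kq)^2$, independently for distinct families. With $\beta=m(Kq)^2=O(1/n)$, the total probability is at most
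\[
\sum_{k\ge2}n(14w)^{k-1}\beta^k .
\]
If $14w\beta\le1/2$, this is at most $28nw\beta^2=O(w/n)$. Otherwise $w=\Omega(n)$, and the claimed bound is trivial.
\end{proof}

\section{Conclusion}

In the random market of \citet{SYY25} with $\phi=o(1)$, it is likely that one order of the families agrees with every daycare on its own applicants. Their existence theorem then follows from serial dictatorship. The argument depends on siblings being adjacent in the reference ordering, and it does not address markets in which a constant fraction of the families are split.

\end{document}
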